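# An SQP method for mathematical programs with linear complementarity constraints whose complexity depends on a Guignard defect

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SQP method is given for the mathematical program with linear complementarity constraints (MPCC). Each iteration solves one strictly convex quadratic program and polynomially many linear programs. A finite initial phase ends at a feasible point or at an infeasible stationary point. In the feasible case, suppose that the Hessian approximations are bounded, and that the iterates are bounded or the gradient is Lipschitz continuous. Then every limit point satisfying the Guignard constraint qualification is strongly stationary, and almost surely all limit points are B-stationary.

If the gradient is Lipschitz continuous and the objective is bounded below, an $\epsilon$-B-stationary point is reached, for small $\epsilon$, in $O(2^{\bar\gamma}\epsilon^{-2})$ expected iterations after the initial phase. The constant is polynomial in the dimensions and in a Hoffman-type constant. The exponent $\bar\gamma$, which we call the Guignard defect, can stay bounded while the number of biactive pairs and the rank deficiency of the active constraints grow. If the Guignard qualification holds at all feasible points, then $\bar\gamma=0$, the method is deterministic, and the point found is $\epsilon$-strongly stationary.

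**Key words:** complementarity constraints, sequential quadratic programming, Guignard constraint qualification, strong stationarity, B-stationarity, iteration complexity

## 1. Introduction

Complementarity constraints describe lower-level optimality, equilibria and switching decisions. This paper concerns the case in which all constraint functions are affine:

$$\min\ f(x,y) \tag{1.1}$$
$$\text{s.t. } Cx+Dy\le c, \tag{1.2}$$
$$Ax+By=b, \tag{1.3}$$
$$Nx+My-w=q, \tag{1.4}$$
$$0\le w\perp y\ge 0. \tag{1.5}$$

Here $x\in\mathbb R^n$, $y,w\in\mathbb R^m$, the system (1.2) has $\ell$ rows, and $f$ has a locally Lipschitz continuous gradient. General references are [16, 20].

Liu, Perakis and Sun [15] proposed an SQP method that can start from an infeasible point. Their main result, Theorem 5.5, asserts that every limit point is strongly stationary or infeasible stationary if the penalty parameters remain bounded. No condition on the data is given that ensures this boundedness. When the parameters diverge, their Theorem 5.8 yields no stationarity property of feasible limit points. Moreover, boundedness is not sufficient: in Section 6 their method converges, with a constant penalty parameter, to a point that has a feasible descent direction.

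Other methods that avoid enumeration need further hypotheses or reach weaker conclusions. Fukushima and Tseng [8] obtain B-stationarity under a uniform linear independence constraint qualification (MPEC-LICQ). Kirches, Larson, Leyffer and Manns [14] and Birgin and Martínez [3] obtain it when the remaining constraints are bounds. Benko and Gfrerer [2] obtain M-stationarity, and the complexity analysis in [21] concerns M- and C-stationarity. Gfrerer [9] shows that a refinement of M-stationarity is equivalent to strong stationarity under a partial MPEC-LICQ.

With general degenerate constraints, B-stationarity has been reached through a combinatorial step. Fang, Leyffer and Munson [5] examine linear programming pieces at degenerate vertices. Nurkanović and Leyffer [17] solve linear programs with complementarity constraints. Pang, Razaviyayn and Alvarado [18] sample pieces of difference-of-convex programs at random, and Hu, Liu, Zeng and Zhang [12] sample branches of MPCCs with linear or quadratic objectives. Both obtain almost sure convergence, so that conclusion is not new in itself. The question is its cost.

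The following problem shows the difficulty. For a set $J\subset\{1,\dots,m\}$ and a scalar variable $x$, consider

$$\min\ -\tfrac12x+\sum_{i\in J}y_i+\sum_{i\notin J}(x-y_i)\quad\text{s.t. } 0\le x\le1,\quad w=xe-y,\quad 0\le w\perp y\ge0. \tag{1.6}$$

At the origin all $m$ pairs are biactive, and the active constraints have rank deficiency $m$. On the constraint set the objective equals $(m-\frac12)x-\sum_{i\in J}w_i-\sum_{i\notin J}y_i$, which shows that the origin is M-stationary. Exactly one of the $2^m$ branches contains a descent direction, so uniform sampling finds it with probability $2^{-m}$. Nevertheless, the Guignard constraint qualification holds at the origin, and we shall see that one linear program finds the direction.

Our method has the following properties. They hold for bounded Hessian approximations and exactly solved subproblems.

1. After finitely many steps it has found a feasible point or an infeasible stationary point. In the first case all later iterates are feasible, and no penalty function is used.
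2. If the iterates are bounded or $\nabla f$ is Lipschitz continuous, every limit point at which the Guignard qualification holds is strongly stationary. No weaker constraint qualification gives this conclusion. Almost surely, all limit points are B-stationary (Theorem 5.4).
3. If $\nabla f$ is Lipschitz continuous and $f$ is bounded below, then for small $\epsilon$ the expected number of iterations from the first feasible point to an $\epsilon$-B-stationary point is $O(2^{\bar\gamma}\epsilon^{-2})$. The constant is polynomial in the dimensions and in a Hoffman-type constant (Theorem 5.5).
4. The defect $\bar\gamma$ vanishes if the Guignard qualification holds at all feasible points. It exceeds the largest rank deficiency by at most one. For block-angular problems it is bounded independently of the number of blocks (Theorem 2.3).

The main contribution is the bound in item 3, together with item 4. To our knowledge, no bound free of an exponential combinatorial factor was known under the Guignard qualification alone. The Hoffman-type constant may itself be large, and we claim no polynomial bound for the initial phase. Section 6 gives a class of highly degenerate network problems for which no initial phase is needed and all constants are polynomial.

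Section 2 studies the vertices of the relaxed cone and defines the defect. Section 3 describes the algorithm, and Section 4 treats stationarity. The convergence and complexity theorems are proved in Section 5. Section 6 contains the examples.

We write $z=(x,y,w)$ and $d=(d_x,d_y,d_w)$, and regard $f$ as a function of $z$. Norms are Euclidean, $e$ is the vector of ones, and $\omega=n+2m+\ell$.

## 2. The relaxed cone and its vertices

Let $\mathcal G$ be the polyhedron defined by (1.2)–(1.4) and $y,w\ge0$, and let $\mathcal F\subset\mathcal G$ be the feasible set of the MPCC. Write the $\ell+2m$ inequalities of $\mathcal G$ as $s_j(z)\ge0$. Each $s_j$ is affine with gradient $a_j$, and the rows of (1.2) are scaled so that $\|a_j\|\le1$. Let

$$\mathcal V=\{d: Ad_x+Bd_y=0,\ Nd_x+Md_y=d_w\},$$

so that $\dim\mathcal V\le n+m$. For $u\in\mathcal G$ put

$$\mathcal A(u)=\{j:s_j(u)=0\},\qquad \mathcal L(u)=\{d\in\mathcal V:a_j^\top d=0,\ j\in\mathcal A(u)\},\qquad \Phi(u)=\mathcal G\cap(u+\mathcal L(u)).$$

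Thus $\Phi(u)$ is the face of $\mathcal G$ that contains $u$ in its relative interior. A *branch* is a set

$$\mathcal G_I=\{z\in\mathcal G: y_i=0\ (i\in I),\ w_i=0\ (i\notin I)\}.$$

The set $\mathcal F$ is the union of the branches, and $u\in\mathcal G_I$ implies $\Phi(u)\subset\mathcal G_I$.

Let $u=(x,y,w)\in\mathcal F$. The pair $i$ is *biactive* if $y_i=w_i=0$. The *relaxed cone* is

$$\mathcal K(u)=\{d\in\mathcal V:\ a_j^\top d\ge0\ (j\in\mathcal A(u)),\ \ (d_y)_i=0 \text{ if } w_i>0,\ \ (d_w)_i=0\text{ if }y_i>0\}.$$

A vector $d\in\mathcal K(u)$ *touches* a biactive pair $i$ if $(d_y)_i+(d_w)_i>0$, and *violates* it if both terms are positive. It is *complementary* if it violates no pair.

The complementary vectors form the tangent cone $\mathcal T(u)$ of $\mathcal F$ at $u$. If $d\in\mathcal T(u)$, $t\ge0$ and $u+td\in\mathcal G$, then $u+td\in\mathcal F$. Finally, put $a(u)=\sum_{j\in\mathcal A(u)}a_j$ and

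$$\mathcal P(u)=\{r\in\mathcal K(u)\cap\mathcal L(u)^\perp:\ a(u)^\top r=1\}. \tag{2.1}$$

The sets $\mathcal L(u)$, $\mathcal K(u)$, $\mathcal T(u)$ and $\mathcal P(u)$ depend on $u$ only through $\mathcal A(u)$.

The next lemma is a local form of the familiar fact that complementarity is a facial constraint [1].

**Lemma 2.1** *The set $\mathcal P(u)$ is a polytope, possibly empty. Every $d\in\mathcal K(u)$ can be written as*

$$d=d^0+\sum_i\lambda_ir^i,\qquad d^0\in\mathcal L(u),\quad\lambda_i>0,\quad\sum_i\lambda_i=a(u)^\top d, \tag{2.2}$$

*where the $r^i$ are vertices of $\mathcal P(u)$. If $d\in\mathcal T(u)$, these vertices are complementary.*

Proof. A vector $d\in\mathcal K(u)$ with $a(u)^\top d=0$ lies in $\mathcal L(u)$. Hence $\mathcal P(u)$ has no nonzero recession direction, and (2.2) is trivial for such $d$.

Otherwise let $d^0$ be the projection of $d$ onto $\mathcal L(u)$. Subtracting $d^0$ changes none of the numbers $a_j^\top d$, $j\in\mathcal A(u)$. Thus $(d-d^0)/a(u)^\top d$ lies in $\mathcal P(u)$ and is a convex combination of vertices. The biactive coordinates are nonnegative on $\mathcal P(u)$. Therefore any such coordinate that vanishes for $d$ vanishes for every $r^i$. ■

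The cone $\mathcal K(u)$ is the linearized cone of the nonlinear program in which (1.5) is written as $y,w\ge0$, $y_iw_i\le0$. The *Guignard constraint qualification* (GCQ) for that program requires $\mathcal K(u)$ and $\mathcal T(u)$ to have the same polar; see [6]. By Lemma 2.1, $\operatorname{conv}\mathcal T(u)$ is the sum of $\mathcal L(u)$ and the cone generated by the complementary vertices, and so it is closed. Hence the GCQ means

$$\mathcal K(u)=\operatorname{conv}\mathcal T(u).$$

It should not be confused with the MPEC-tailored Guignard condition, which always holds for affine constraints.

**Definition 2.2** *A biactive pair is bad at $u$ if some vertex of $\mathcal P(u)$ violates it. The Guignard defect $\gamma(u)$ is the largest number of bad pairs touched by a single complementary vertex of $\mathcal P(u)$, and is zero if there is no such vertex. We put $\bar\gamma=\max_{u\in\mathcal F}\gamma(u)$.*

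The *rank deficiency* at $u$ is $\varrho(u)=|\mathcal A(u)|-\dim\mathcal V+\dim\mathcal L(u)$. It is zero under the MPEC-LICQ.

**Theorem 2.3** *Let $u\in\mathcal F$.*

*(i) The GCQ holds at $u$ if and only if no pair is bad. In that case $\gamma(u)=0$.*

*(ii) $\gamma(u)\le\varrho(u)+1$.*

*(iii) Suppose that the variables are partitioned into blocks, that no pair $(y_i,w_i)$ is split, and that each block contains at most $m_0$ pairs. If all but $\nu$ of the rows of (1.2)–(1.4) involve only one block, then $\gamma(u)\le(\nu+1)m_0$.*

Proof. (i) If all vertices are complementary, (2.2) gives $\mathcal K(u)=\operatorname{conv}\mathcal T(u)$. Conversely, assume this equality and let $r$ be a vertex. Then $r=d^0+\sum\lambda_ir^i$ with $d^0\in\mathcal L(u)$, $\lambda_i>0$ and complementary vertices $r^i$. Orthogonality to $\mathcal L(u)$ gives $d^0=0$, and multiplication by $a(u)^\top$ gives $\sum\lambda_i=1$. Since $r$ is a vertex, it equals one of the $r^i$.

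(ii) The polytope lies in $\mathcal V\cap\mathcal L(u)^\perp$, a space of dimension $|\mathcal A(u)|-\varrho(u)$. At a vertex $r$, at least that many constraints of (2.1) are tight, and only one of them is the normalization. So at most $\varrho(u)+1$ of the numbers $a_j^\top r$, $j\in\mathcal A(u)$, are positive. This bounds the number of touched pairs.

(iii) Split a vertex into its block components, $r=\sum_\alpha r^\alpha$, and suppose that it touches pairs in $\nu+2$ blocks. Some nontrivial combination $h=\sum t_\alpha r^\alpha$ over these blocks is annihilated by the $\nu$ linking rows and by $a(u)^\top$.

For small $t>0$, the vectors $r\pm th$ lie in $\mathcal K(u)$, because each block is multiplied by a positive number and the linking rows keep their values. They also satisfy the normalization. Since $h$ has a nonzero biactive coordinate, $h\notin\mathcal L(u)$. The projections of $r\pm th$ onto $\mathcal L(u)^\perp$ are therefore distinct points of $\mathcal P(u)$ with midpoint $r$, a contradiction. Thus $r$ touches pairs in at most $\nu+1$ blocks. ■

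Part (i) shows that, under the GCQ, a vertex solution of a linear program over $\mathcal P(u)$ is automatically a feasible direction. In general we fix a coordinate only when a vertex solution violates a pair, as in a single dive of a branch-and-bound method.

**Procedure 2.4** (*Vertex search*) Let $u\in\mathcal F$, a vector $g$ and a set $S\subset\{1,\dots,m\}$ be given. Put $Q=\mathcal P(u)$.

Step 1. If $Q=\emptyset$, return $0$. Otherwise compute a vertex $r$ of $Q$ that minimizes $g^\top r$.

Step 2. If $g^\top r\ge0$, return $0$. Otherwise, if $r$ is complementary, return $r$.

Step 3. Let $i$ be the first pair violated by $r$. Add to $Q$ the constraint $(r_y)_i=0$ if $i\in S$, and the constraint $(r_w)_i=0$ if $i\notin S$. Go to Step 1.

Define

$$\mu(u,g)=\max\{-g^\top r:\ r=0\text{ or } r\text{ is a complementary vertex of }\mathcal P(u)\}. \tag{2.3}$$

The search *succeeds* if its output $r$ satisfies $-g^\top r=\mu(u,g)$.

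**Lemma 2.5** *Procedure 2.4 solves at most $m+1$ linear programs and returns $0$ or a complementary vertex of $\mathcal P(u)$. It succeeds for at least a fraction $2^{-\gamma(u)}$ of the sets $S$. If the GCQ holds at $u$, it solves one linear program and does not use $S$.*

Proof. Each $Q$ is a face of $\mathcal P(u)$, so its vertices are vertices of $\mathcal P(u)$. Step 3 therefore treats only bad pairs, each at most once. This proves the first assertion and, by Theorem 2.3 (i), the last.

If $\mu(u,g)=0$, the output is $0$ and the search succeeds. Otherwise let $r^*$ attain (2.3). Suppose that $S$ contains every bad pair with $(r^*_w)_i>0$ and no bad pair with $(r^*_y)_i>0$. Since $r^*$ is complementary, this is a consistent requirement on at most $\gamma(u)$ indices. It is met by at least a fraction $2^{-\gamma(u)}$ of all sets.

For such $S$, Step 3 never removes $r^*$ from $Q$. Every linear program then has value at most $-\mu(u,g)<0$. Hence the output is a complementary vertex of that value. ■

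## 3. The algorithm

**Assumption 3.1** $\mathcal G\ne\emptyset$.

We first reduce the violation $\theta(z)=y^\top w$ over $\mathcal G$. The following is the classical active-set scheme for indefinite quadratic programming; compare [7]. It is included for completeness.

**Procedure 3.2** (*Initial phase*) Let $z\in\mathcal G$ be given.

Step 1. While $z$ does not minimize $\theta$ on $z+\mathcal L(z)$, make the following move. If $\theta$ has a minimizer on this affine set, move toward it until it is reached or the move is blocked by $\mathcal G$. Otherwise choose a ray from $z$ in this set on which $\theta$ is nonincreasing and unbounded below, and move to its last point in $\mathcal G$.

Step 2. If $\theta(z)=0$, stop. Otherwise solve $\min\{\nabla\theta(z)^\top z':z'\in\mathcal G\}$. If $z$ is a solution, stop. If not, replace $z$ by a minimizer of $\theta$ on the segment from $z$ to a solution, and go to Step 1.

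**Proposition 3.3** *Procedure 3.2 stops after finitely many steps. Its output is a point of $\mathcal F$ or a KKT point of $\min\{y^\top w:z\in\mathcal G\}$ with positive value.*

Proof. A quadratic function with no minimizer on an affine set has a ray of the stated kind from every point of that set. The ray leaves $\mathcal G$, because $\theta\ge0$ there. If a minimizer exists, $\theta$ is convex on the affine set. Thus no move in Step 1 increases $\theta$, and each move ends the loop or lowers $\dim\mathcal L(z)$.

The linear program in Step 2 has a solution, since its objective $w^\top y'+y^\top w'$ is nonnegative on $\mathcal G$. If the procedure continues, $\theta$ strictly decreases. On entry to Step 2, $\theta(z)$ is the minimum of $\theta$ on the affine hull of $\Phi(z)$. Hence no face occurs twice, and the procedure is finite. The stopping tests give the second assertion. ■

An iterate may approach a point without having the same active set. The $\epsilon$-active sets of [8] are one remedy. We use a sequence of projections that needs no tolerance.

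Let $u\in\mathcal F$ and let $\Pi$ be the orthogonal projector onto $\mathcal L(u)$. If $\Pi a_j\ne0$ for some $j$, choose among such indices one that minimizes $s_j(u)/\|\Pi a_j\|$, and put

$$u^+=u-\frac{s_j(u)}{\|\Pi a_j\|^2}\,\Pi a_j. \tag{3.1}$$

The ball about $u$ in $u+\mathcal L(u)$ of radius $\|u^+-u\|$ lies in $\mathcal G$. So $u^+\in\Phi(u)$ and $\dim\mathcal L(u^+)<\dim\mathcal L(u)$.

If $z\in\Phi(u)$ and $s_i(z)=0<s_i(u)$, then $s_i(u)\le\|\Pi a_i\|\,\|z-u\|$. Consequently,

$$z\in\Phi(u),\ \mathcal A(z)\ne\mathcal A(u)\quad\Longrightarrow\quad u^+\text{ is defined and }\|u^+-u\|\le\|z-u\|. \tag{3.2}$$

The *chain* of $u$ is the sequence $u,u^+,u^{++},\dots$, continued as long as it is defined. It has at most $n+m+1$ points, all in $\Phi(u)\subset\mathcal F$.

The analysis uses constants $\kappa\ge1$ and $\delta_0\in(0,1]$ such that, for all $u\in\mathcal F$:

(C1) every vertex of $\mathcal P(u)$ has norm at most $\kappa$;

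(C2) if $0<s_j(u)<\delta_0$, then some $z\in\Phi(u)$ satisfies $s_j(z)=0$ and $\|z-u\|\le\kappa s_j(u)$.

Such constants exist. There are finitely many faces and finitely many polytopes $\mathcal P(u)$. Choose $\delta_0$ no larger than any positive number of the form $\min_\Phi s_j$, where $\Phi$ is a face. Then $s_j(u)<\delta_0$ implies that $s_j$ vanishes somewhere on $\Phi(u)$. Now (C2) follows from Hoffman's theorem [11], which bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. The algorithm does not use $\kappa$ or $\delta_0$.

Let $\underline s(u)$ be the minimum of $1$ and the positive numbers among the $s_j(u)$.

**Lemma 3.4**

*(i) For each $z^*\in\mathcal F$ there is $R>0$ with the following property. If $u^0\in\mathcal F$ and $\|u^0-z^*\|\le R$, then the chain of $u^0$ contains a point $u$ with $\mathcal A(u)=\mathcal A(z^*)$ and $\|u-z^*\|\le\|u^0-z^*\|$.*

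*(ii) If $0<\delta<\delta_0$, the chain of any $u^0\in\mathcal F$ contains a point $u$ with $\underline s(u)>\delta$ and $\|u-u^0\|\le\omega\kappa\delta$.*

Proof. (i) Choose $R$ so that the constraints inactive at $z^*$ are inactive within distance $2R$ of $z^*$. Let $u$ be a chain point with $\|u-z^*\|\le R$. Then $\mathcal A(u)\subset\mathcal A(z^*)$, and so $z^*\in\Phi(u)$.

If the inclusion is strict, (3.2) gives $\|u^+-z^*\|\le2R$. The index $j$ in (3.1) is then active at $z^*$. Thus $u^+$ is the projection of $u$ onto an affine set that contains $z^*$, and $\|u^+-z^*\|\le\|u-z^*\|$. Since the chain is finite, induction gives the result.

(ii) As long as $\underline s(u)\le\delta$, (C2) and (3.2) show that the chain continues with a step of length at most $\kappa\delta$. There are at most $n+m\le\omega$ steps. ■

**Algorithm 3.5** (*The SQP method for problem (1.1)–(1.5)*)

Step 1. Choose $\rho_0>0$, $\sigma\in(0,1)$ and a point of $\mathcal G$. Apply Procedure 3.2. If its output is infeasible, stop. Otherwise call the output $z^0$ and put $k=0$.

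Step 2. Choose a symmetric positive semidefinite matrix $H_k$. Put $\hat H_k=H_k+\rho_kI$ and $I_k=\{i:y_i^k=0\}$. Let $d^k$ solve

$$\min\ \psi_k(d)=\nabla f(z^k)^\top d+\tfrac12d^\top\hat H_kd\quad\text{s.t. } z^k+d\in\mathcal G_{I_k}. \tag{3.3}$$

Put $\tilde z^k=z^k+d^k$ and $g^k=\nabla f(z^k)+\hat H_kd^k$. Let $\mathcal C_k$ be the chain of $\tilde z^k$.

Step 3. Draw a set $S_k\subset\{1,\dots,m\}$ uniformly and independently of the past. For each $u\in\mathcal C_k$, let $r(u)$ be the output of Procedure 2.4 for $(u,g^k,S_k)$.

Step 4. Let $v^k$ minimize $\psi_k(v-z^k)$ over the points $v=u+t\,r(u)\in\mathcal G$ with $u\in\mathcal C_k$ and $t\ge0$. Put $\Delta_k=-\psi_k(v^k-z^k)$.

Step 5. If $f(v^k)\le f(z^k)-\sigma\Delta_k$, put $z^{k+1}=v^k$ and $\rho_{k+1}=\rho_k$. Otherwise put $z^{k+1}=z^k$ and $\rho_{k+1}=2\rho_k$. Increase $k$ by one and go to Step 2.

The following points should be noted.

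- Problem (3.3) is strictly convex, and $d=0$ is feasible for it. Step 4 consists of one-dimensional quadratic minimizations. All points $z^k$ and $v^k$ lie in $\mathcal F$.
- An iteration solves one quadratic program and at most $(n+m+1)(m+1)$ linear programs. If the GCQ holds on $\mathcal F$, it solves at most $n+m+1$ linear programs and makes no use of $S_k$.
- The parameter $\rho_k$ regularizes the model. It does not penalize infeasibility.
- Ties are broken by fixed measurable rules, and $H_k$ is a measurable function of the past. Thus everything in Step 2 is determined by $S_0,\dots,S_{k-1}$.

**Proposition 3.6** *At every iteration, $g^k\perp\mathcal L(u)$ for all $u\in\mathcal C_k$, and*

$$\Delta_k\ge\tfrac12\rho_0\|d^k\|^2. \tag{3.4}$$

*If the search at $u\in\mathcal C_k$ succeeds, then for $0\le t\le\underline s(u)/\kappa$,*

$$\Delta_k\ge\pi_k(u,t):=t\,\mu(u,g^k)-\tfrac12\|\hat H_k\|\big(\|u-\tilde z^k\|+\kappa t\big)^2. \tag{3.5}$$

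Proof. Optimality in (3.3) gives

$$(g^k)^\top(z-\tilde z^k)\ge0\quad\text{for all }z\in\mathcal G_{I_k}. \tag{3.6}$$

Hence $g^k$ is orthogonal to $\mathcal L(\tilde z^k)$. This space contains $\mathcal L(u)$ and $u-\tilde z^k$ for every $u\in\mathcal C_k$. Taking $z=z^k$ in (3.6) gives $\psi_k(d^k)\le-\frac12(d^k)^\top\hat H_kd^k$. Since $\tilde z^k$ is a candidate in Step 4, (3.4) follows.

By (C1), the point $v=u+t\,r(u)$ lies in $\mathcal G$ for the stated values of $t$. Expanding $\psi_k$ about $d^k$ gives

$$\psi_k(v-z^k)=\psi_k(d^k)+t\,(g^k)^\top r(u)+\tfrac12(v-\tilde z^k)^\top\hat H_k(v-\tilde z^k).$$

Now use $\psi_k(d^k)\le0$, the equality $(g^k)^\top r(u)=-\mu(u,g^k)$, and the bound $\|v-\tilde z^k\|\le\|u-\tilde z^k\|+\kappa t$. ■

## 4. Stationary properties

**Definition 4.1** *For $u\in\mathcal F$, let*

$$\chi_B(u)=\max\{-\nabla f(u)^\top d: d\in\mathcal T(u),\ \|d\|\le1\},\qquad \chi_S(u)=\max\{-\nabla f(u)^\top d: d\in\mathcal K(u),\ \|d\|\le1\}.$$

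*(1) The point $u$ is $\epsilon$-B-stationary if $\chi_B(u)\le\epsilon$, and B-stationary if $\chi_B(u)=0$.*

*(2) It is $\epsilon$-strongly stationary if $\chi_S(u)\le\epsilon$, and strongly stationary if $\chi_S(u)=0$.*

*(3) A point of $\mathcal G\setminus\mathcal F$ is infeasible stationary if it is a KKT point of $\min\{y^\top w:z\in\mathcal G\}$.*

The number $\chi_S(u)$ is the distance from $-\nabla f(u)$ to the polar of $\mathcal K(u)$. By Farkas' lemma, it is the least residual in the usual multiplier equation for strong stationarity. Thus the exact notions in (2) and (3) agree with those of [15]. The approximate notions require exact feasibility and use the exact active set. Under the GCQ, B-stationarity and strong stationarity coincide.

**Proposition 4.2** *Let $u\in\mathcal F$ and $g\perp\mathcal L(u)$. Then*

$$\chi_B(u)\le\omega\,\mu(u,g)+\|\nabla f(u)-g\|. \tag{4.1}$$

*If the GCQ holds at $u$, the same bound holds for $\chi_S(u)$.*

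Proof. Let $d\in\mathcal T(u)$ and $\|d\|\le1$. By Lemma 2.1,

$$-g^\top d\le\mu(u,g)\,a(u)^\top d\le\omega\,\mu(u,g).$$

This gives (4.1). Under the GCQ all vertices are complementary, so the argument applies to every $d\in\mathcal K(u)$ with $\|d\|\le1$. ■

The next two propositions show in what sense the GCQ and the factor $2^{\gamma(u)}$ cannot be improved. The first is an instance of the theorem of Gould and Tolle [10]. The second uses a standard encoding of satisfiability.

**Proposition 4.3** *If the GCQ fails at $u\in\mathcal F$, there is a strongly convex quadratic $f(x,y)$ for which $u$ is the unique global minimizer of the MPCC but is not strongly stationary.*

Proof. By separation, there is a vector $g$ such that $g^\top d\ge0$ on $\mathcal T(u)$, while this inequality fails somewhere on $\mathcal K(u)$. Using $d_w=Nd_x+Md_y$, we may assume $g_w=0$. Put

$$f=g^\top(z-u)+\lambda\|(x,y)-(u_x,u_y)\|^2,\qquad\lambda>0.$$

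Near $u$ we have $\mathcal F\subset u+\mathcal T(u)$, so the linear term is nonnegative there. On the rest of $\mathcal F$ the quadratic term dominates if $\lambda$ is large. ■

**Proposition 4.4** *Suppose that, for some $\eta\in(0,1)$, B-stationarity of a given point $u$ can be decided, for rational data and linear $f$, in time $(2-\eta)^{\gamma(u)}$ times a polynomial in the input size. Then satisfiability of formulas in conjunctive normal form with $m$ variables can be decided in time $(2-\eta)^m$ times a polynomial.*

Proof. Take a scalar $x$, the objective $f=-x$, and $w=xe-y$. For each clause, with positive literals $J^+$ and negative literals $J^-$, impose

$$\sum_{i\in J^+}y_i+\sum_{i\in J^-}(x-y_i)\ge x.$$

The vectors of $\mathcal T(0)$ with $d_x=1$ are exactly those for which $d_y\in\{0,1\}^m$ satisfies the formula. Hence the origin is B-stationary if and only if the formula is unsatisfiable. Also, $\gamma(0)\le m$. ■

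The conclusion of Proposition 4.4 would contradict the strong exponential time hypothesis, which originates in [13]. The same reduction applies to randomized algorithms and the randomized form of that hypothesis.

## 5. Global convergence

If Algorithm 3.5 stops in Step 1, Proposition 3.3 shows that it has found an infeasible stationary point in finitely many steps. From now on we assume that Step 1 gives $z^0\in\mathcal F$. The following conditions are required for every outcome of the random draws.

**Assumption 5.1**

(1) There is a constant $\bar h$ with $\|H_k\|\le\bar h$ for all $k$.

(2) Either $\nabla f$ is Lipschitz continuous on $\mathcal G$, or $\{z^k\}$ is bounded.

**Lemma 5.2** *The sequence $\{f(z^k)\}$ is nonincreasing, and $\rho_k$ is increased only finitely often. If $\nabla f$ has Lipschitz constant $L$ on $\mathcal G$, then $\rho_k\le\max\{\rho_0,2L\}$. If $\{z^k\}$ has a limit point, then $\Delta_k\to0$ and $d^k\to0$.*

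Proof. Monotonicity follows from $\Delta_k\ge0$. This inequality also gives $\|v^k-z^k\|\le2\|\nabla f(z^k)\|/\rho_0$. So, in either case of Assumption 5.1 (2), $\nabla f$ has a Lipschitz constant $L$ on a convex set that contains all $z^k$ and $v^k$. If $\rho_k\ge L$, then

$$f(v^k)\le f(z^k)+\psi_k(v^k-z^k)=f(z^k)-\Delta_k,$$

and the step is accepted. This proves the assertions about $\rho_k$.

If there is a limit point, $\{f(z^k)\}$ converges. All but finitely many steps are accepted, so $\sum_k\Delta_k<\infty$. Finally, (3.4) gives $d^k\to0$. ■

Define

$$\Gamma_k=\max\{\pi_k(u,t):\ u\in\mathcal C_k,\ 0\le t\le\underline s(u)/\kappa\}.$$

This number is nonnegative and is determined before $S_k$ is drawn.

**Lemma 5.3** *For every $k$,*

$$\mathbb P(\Delta_k\ge\Gamma_k\mid S_0,\dots,S_{k-1})\ge2^{-\bar\gamma}. \tag{5.1}$$

*If $\bar\gamma=0$, then $\Delta_k\ge\Gamma_k$ for every outcome.*

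Proof. Apply Lemma 2.5 and (3.5) at a pair $(u,t)$ that attains $\Gamma_k$. ■

We use Lévy's conditional Borel–Cantelli lemma [4], as is also done in [12]. It states that if each event $E_k$ is determined by $S_0,\dots,S_k$, then almost surely $E_k$ occurs infinitely often whenever $\sum_k\mathbb P(E_k\mid S_0,\dots,S_{k-1})=\infty$.

**Theorem 5.4** *Let Assumption 5.1 hold, and let $\{z^k\}$ be generated by Algorithm 3.5.*

*(i) For every outcome, each limit point $z^*$ is feasible and is a KKT point of $f$ on some branch.*

*(ii) For every outcome, each limit point with $\gamma(z^*)=0$ is B-stationary. In particular, each limit point at which the GCQ holds is strongly stationary.*

*(iii) Almost surely, all limit points are B-stationary.*

Proof. (i) Let $z^k\to z^*$ along a subsequence on which $I_k=I$ is constant. By Lemma 5.2, the norms $\|\hat H_k\|$ are bounded by some $\Lambda$, and along this subsequence

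$$\tilde z^k\to z^*,\qquad g^k\to\nabla f(z^*).$$

Passing to the limit in (3.6) gives $\nabla f(z^*)^\top(z-z^*)\ge0$ for all $z\in\mathcal G_I$. This proves (i). It also shows that $\nabla f(z^*)\perp\mathcal L(z^*)$.

(ii) Suppose first only that $z^*$ is not B-stationary. By Proposition 4.2,

$$\mu^*:=\mu(z^*,\nabla f(z^*))>0.$$

For large $k$ in the subsequence, Lemma 3.4 (i) gives points $u^k\in\mathcal C_k$ with $\mathcal A(u^k)=\mathcal A(z^*)$ and $u^k\to z^*$. It follows that

$$\mu(u^k,g^k)=\mu(z^*,g^k)\to\mu^*,\qquad\underline s(u^k)\to\underline s(z^*),\qquad\|u^k-\tilde z^k\|\to0.$$

Fix $t\in(0,\underline s(z^*)/\kappa)$ with $\Lambda\kappa^2t\le\mu^*$. Then $t\le\underline s(u^k)/\kappa$ for large $k$, and along the subsequence

$$\liminf\pi_k(u^k,t)\ge t\mu^*-\tfrac12\Lambda\kappa^2t^2\ge\tfrac12t\mu^*>0. \tag{5.2}$$

Now assume $\gamma(z^*)=0$. Then $\gamma(u^k)=0$, so the search at $u^k$ succeeds for every $S_k$. Thus (3.5) and (5.2) contradict $\Delta_k\to0$. The statement about the GCQ follows from Theorem 2.3 (i).

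(iii) Fix a positive integer $i$, and apply Lévy's lemma to $E_k=\{\Delta_k\ge1/i\}$. By (5.1), almost surely, if $\Gamma_k\ge1/i$ infinitely often then $\Delta_k\ge1/i$ infinitely often. With probability one this holds for all $i$ simultaneously.

On that event, Lemma 5.2 shows that $\Gamma_k\to0$ whenever $\{z^k\}$ has a limit point. By (5.2), a limit point that is not B-stationary would give $\limsup\Gamma_k>0$. Hence there is no such point. ■

We turn to the number of iterations. For $u\in\mathcal C_k$, put

$$e_k(u)=\omega\,\mu(u,g^k)+\|\nabla f(u)-g^k\|.$$

By Propositions 3.6 and 4.2, $\chi_B(u)\le e_k(u)$.

**Theorem 5.5** *Suppose that $\|H_k\|\le\bar h$, that $\nabla f$ has Lipschitz constant $L$ on $\mathcal G$, and that $f\ge f_{\rm low}$ on $\mathcal F$. Put $\Lambda=\bar h+\max\{\rho_0,2L\}$, and let $0<\epsilon\le\Lambda\delta_0$. Let $k_\epsilon$ be the first $k$ for which some $u\in\mathcal C_k$ satisfies*

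$$e_k(u)\le\epsilon\qquad\text{and}\qquad\|u-z^k\|\le\epsilon/\Lambda. \tag{5.3}$$

*Such a point is feasible and $\epsilon$-B-stationary, and*

$$\mathbb E\,k_\epsilon\le2^{\bar\gamma}K_\epsilon,\qquad K_\epsilon=\log_2\frac{\Lambda}{\rho_0}+\frac{128\,\Lambda^2\omega^4\kappa^4\,(f(z^0)-f_{\rm low})}{\sigma\rho_0\,\epsilon^2}. \tag{5.4}$$

*If $\bar\gamma=0$, then $k_\epsilon\le K_\epsilon$ for every outcome.*

Proof. By Lemma 5.2, $\|\hat H_k\|\le\Lambda$. Also $L\le\Lambda$ and $\rho_0\le\Lambda$. Put

$$\underline\Delta=\frac{\rho_0\epsilon^2}{128\,\Lambda^2\omega^4\kappa^4},\qquad\delta=\frac{\epsilon}{8\Lambda\omega^3\kappa^3}<\delta_0.$$

We first show that (5.3) holds at iteration $k$ whenever

$$\tfrac12\rho_0\|d^k\|^2<\underline\Delta\qquad\text{and}\qquad\Gamma_k<\underline\Delta. \tag{5.5}$$

The first inequality gives $\|d^k\|\le\epsilon/(8\Lambda)$. By Lemma 3.4 (ii), some $u\in\mathcal C_k$ has $\underline s(u)>\delta$ and $\|u-\tilde z^k\|\le\omega\kappa\delta\le\epsilon/(8\Lambda)$. Hence $\|u-z^k\|\le\epsilon/(4\Lambda)$, and

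$$\|\nabla f(u)-g^k\|\le\Lambda\|u-z^k\|+\Lambda\|d^k\|\le\tfrac38\epsilon. \tag{5.6}$$

The value $t=\delta/\kappa$ is admissible in the definition of $\Gamma_k$. Therefore

$$\underline\Delta>\frac\delta\kappa\,\mu(u,g^k)-\tfrac12\Lambda(\omega\kappa\delta+\delta)^2\ge\frac\delta\kappa\,\mu(u,g^k)-2\Lambda\omega^2\kappa^2\delta^2.$$

Rearranging gives

$$\omega\,\mu(u,g^k)\le\frac{\omega\kappa\underline\Delta}{\delta}+2\Lambda\omega^3\kappa^3\delta=\frac{\rho_0\epsilon}{16\Lambda}+\frac\epsilon4\le\tfrac5{16}\epsilon. \tag{5.7}$$

Adding (5.6) and (5.7) proves (5.3).

Thus one of the inequalities in (5.5) fails for each $k<k_\epsilon$. The event $\{k_\epsilon>k\}$ is determined by $S_0,\dots,S_{k-1}$. By (3.4) and Lemma 5.3,

$$\mathbb P(\Delta_k\ge\underline\Delta)\ge2^{-\bar\gamma}\,\mathbb P(k_\epsilon>k). \tag{5.8}$$

In any run, at most $\log_2(\Lambda/\rho_0)$ steps are rejected. At most $(f(z^0)-f_{\rm low})/(\sigma\underline\Delta)$ accepted steps have $\Delta_k\ge\underline\Delta$. So at most $K_\epsilon$ iterations have $\Delta_k\ge\underline\Delta$. Summing (5.8) over $k$ gives (5.4).

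If $\bar\gamma=0$, every $k<k_\epsilon$ has $\Delta_k\ge\underline\Delta$, and the last assertion follows. ■

**Corollary 5.6** *In addition to the hypotheses of Theorem 5.5, let the GCQ hold at every feasible point. Then Algorithm 3.5 is deterministic. Starting from $z^0$, it finds a feasible $\epsilon$-strongly stationary point, with the computable certificate $e_k(u)\le\epsilon$. It does so after at most $K_\epsilon+1$ quadratic programs and $(n+m+1)(K_\epsilon+1)$ linear programs.*

Proof. Combine Theorem 5.5 with Theorem 2.3 (i), Lemma 2.5 and Proposition 4.2. Each search succeeds, so it computes $\mu(u,g^k)$. ■

When $\bar\gamma>0$, a single search gives only a lower bound for $\mu(u,g^k)$. By Lemma 2.5, the best of $2^{\bar\gamma}j$ independent searches gives the exact value with probability at least $1-\exp(-j)$. This allows (5.3) to be tested when a bound on $\bar\gamma$, such as that of Theorem 2.3 (iii), is available.

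One may also search at a single uniformly drawn point of $\mathcal C_k$, and put $r(u)=0$ at the others. The right side of (5.1) is then divided by $n+m+1$. The same proofs give Theorem 5.4 (i) and (iii), and give (5.4) with an extra factor $n+m+1$. If the GCQ holds on $\mathcal F$, this variant solves one linear and one quadratic program per iteration, as does the method of [15].

## 6. Examples

The first example concerns the bounded-penalty hypothesis of [15]. We refer to the version of that paper listed in the references. Let $n=m=1$, and consider

$$\min\ -y+\tfrac7{32}(x^2+y^2)\quad\text{s.t. } w=x,\quad 0\le w\perp y\ge0. \tag{6.1}$$

Apply Algorithm 3.3 of [15] with tolerance zero and $H_k=I$. When the linearized constraints are consistent, its step minimizes $\nabla f^\top d+\frac12\|d\|^2$ subject to $z+d\in\mathcal G$ and

$$wd_y+yd_w\le\tau-wy. \tag{6.2}$$

The penalty parameter $\rho$ is unchanged if the minimum is negative. The step size is found by backtracking on $f+\rho(wy-\tau)_+$, with an Armijo constant below $\frac12$. Then $\tau$ is multiplied by a fixed factor, which we take to be $27/64$.

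**Proposition 6.1** *With $z^0=(1,\frac1{16},1)$ and $\tau_0=\frac5{256}$, this method keeps its penalty parameter constant and converges to the origin. The origin is feasible for (6.1) and satisfies the MPEC-LICQ, but it is neither B-stationary nor strongly stationary.*

Proof. Suppose that $x=w>0$, $y=w^2/16$ and $\tau=5wy/16$, as is the case initially. Put

$$d=\left(-\tfrac14w,\ -\tfrac7{16}y,\ -\tfrac14w\right).$$

This vector satisfies (6.2) with equality, and $z+d$ has positive components. After $d_x=d_w$ is eliminated, the stationarity equations with multiplier $1/w$ for (6.2) are

$$-1+\tfrac7{16}y+d_y+\frac ww=0,\qquad\tfrac7{16}w+2d_w+\frac yw=0.$$

Both hold, so $d$ is the step. It also solves the auxiliary linear program of [15], with value zero. Direct calculation gives

$$\nabla f^\top d=-\frac{21w^2+49y^2}{256},\qquad\tfrac12\|d\|^2=\frac{32w^2+49y^2}{512}.$$

The sum is negative, so $\rho$ is unchanged. Moreover,

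$$f(z+d)-f(z)=\nabla f^\top d+\frac7{32}\cdot\frac{16w^2+49y^2}{256}\le\tfrac12\nabla f^\top d.$$

The violation $(wy-\tau)_+$ falls from $\frac{44}{64}wy$ to $\frac7{64}wy$, which is less than half. Hence the unit step is accepted.

The new values are $\frac34w$, $\frac9{16}y$ and $\frac{27}{64}\tau$. They satisfy the same relations as before, so $z^k\to0$ by induction. At the origin the three active gradients are linearly independent, and $(0,1,0)$ is a feasible descent direction. ■

Thus Theorem 5.5 (i) of [15] does not hold as stated. Its proof passes from $d^k\to0$ to optimality of $d=0$ in the limiting subproblem. That inference fails because the feasible set of the subproblem does not vary continuously at a biactive point. On problem (6.1), Theorem 5.4 shows that Algorithm 3.5 converges to $(0,\frac{16}7,0)$, the only strongly stationary point.

The second example is a class of network problems. Take a directed graph without loops and with nonnegative integer arc capacities. Flows lie between zero and capacity and are conserved at every node; supplies and outlets may be modelled by arcs from and to an extra node.

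Suppose that $m$ of the nodes are *switches*. A switch has exactly two outgoing arcs, with flows $y_i$ and $w_i$, and at most one of them may be used. Let $x$ list the flows on all arcs other than those of $y$. Then $w$ is a copy of part of $x$, and the problem has the form (1.1)–(1.5).

At a biactive switch the conservation law is a linear combination of active bounds, so the MPEC-LICQ fails. The constraints of (1.6) describe a cycle of $m$ switches joined by parallel arcs and closed by one return arc.

**Proposition 6.2** *For these networks the GCQ holds at every feasible point, and (C1)–(C2) hold with $\kappa=\sqrt\omega$ and $\delta_0=1$.*

Proof. We use two standard facts [19]. First, the faces of $\mathcal G$ have integral vertices. Second, every circulation $d$ is a positive combination $\sum\lambda_ic^i$ of signed simple cycles, in which each nonzero entry of $c^i$ is $\pm1$ and has the sign of the corresponding entry of $d$. In particular, $\|c^i\|\le\sqrt\omega$.

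Let $d\in\mathcal K(u)$. The sign condition gives $c^i\in\mathcal K(u)$. No flow enters or leaves a biactive switch, so $c^i$ is nonnegative on all arcs incident with it. A cycle through this switch therefore uses one incoming and one outgoing arc. Hence $c^i\in\mathcal T(u)$, and the GCQ holds.

Let $d$ be a vertex of $\mathcal P(u)$. The cycles with $a(u)^\top c^i=0$ lie in $\mathcal L(u)$. The others have $a(u)^\top c^i\ge1$, so their total weight is at most one. Since $d\perp\mathcal L(u)$, it follows that $\|d\|\le\sqrt\omega$. This is (C1).

Finally, let $0<s_j(u)<1$. By integrality, $s_j(z)=0$ for some $z\in\Phi(u)$. Decompose $z-u$ as above, and keep only the cycles through the arc of constraint $j$. Their total weight is $s_j(u)$. Adding them to $u$ gives a circulation that lies between $u$ and $z$ in every coordinate, and hence lies in $\Phi(u)$. It satisfies $s_j=0$ and is within distance $\sqrt\omega\,s_j(u)$ of $u$. This is (C2). ■

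The zero flow is feasible, so no initial phase is needed. Let $f$ be any objective, convex or not, whose gradient has Lipschitz constant $L>0$. Take $H_k=0$, $\rho_0=L$ and $\sigma=\frac12$. For $\epsilon\le2L$, Corollary 5.6 gives an $\epsilon$-strongly stationary point after

$$O\big(1+\omega^6L\,(f(0)-f_{\rm low})\,\epsilon^{-2}\big)$$

iterations, whatever the number of biactive switches.

The third example shows that Theorem 5.5 reaches beyond both the GCQ and small rank deficiency. Take $n=2m$ and the constraints

$$x_i\le y_i,\qquad x_i\le x_{m+i},\qquad w_i=x_{m+i},\qquad 0\le w_i\perp y_i\ge0,\qquad i=1,\dots,m. \tag{6.3}$$

At the origin, the direction whose $i$-th block is $(x_i,x_{m+i},y_i,w_i)=(1,1,1,1)$, and whose other blocks vanish, spans an extreme ray of the relaxed cone. It violates pair $i$. Thus the GCQ fails and all $m$ pairs are bad. The rank deficiency is $4m-3m=m$.

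Nevertheless, Theorem 2.3 (iii) gives $\bar\gamma\le1$, so the factor $2^{\bar\gamma}$ in (5.4) is at most $2$. The objective may couple the blocks arbitrarily. If $\nu$ arbitrary linear constraints linking the blocks are added, the factor is at most $2^{\nu+1}$, independently of $m$.
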